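# A two-level preconditioner for discontinuous Galerkin methods with minimum edge-cut subdomains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Condition number estimates for irregular subdomains assume uniformly good shapes, whereas a graph partitioner only tries to minimize the edge cut under a load constraint. We show that this objective itself supplies the regularity needed by a two-level Schwarz method. We consider weighted interior penalty discretizations on quasi-uniform polytopal meshes in dimension $d\in\{2,3\}$, including lowest-order discontinuous virtual elements in the plane. The coefficient is an arbitrary positive constant on each of $N$ subdomains. Let $(H/h)^d$ be the mean number of elements per subdomain and $\delta$ the overlap. If the partition minimizes the edge cut under a load cap of at least $1+\varepsilon$ times the mean, then a locally computed spectral coarse space of dimension at most $CN(1+\log(H/h))^2$ gives a condition number at most $C(1+H/\delta)$. On average over the caps between $1+\varepsilon$ and $1+2\varepsilon$ times the mean, the dimension is at most $CN$. The constant depends on $\varepsilon$, but no shape assumption on the subdomains and no quasi-monotonicity is required. Moreover, every partition respecting the cap can be modified in polynomial time so that the same condition number is attained with $CN$ coarse functions. The modification does not increase the edge cut, and it raises the cap by at most $\varepsilon$ times the mean. An example without overlap shows that a nearly minimal edge cut alone is not sufficient.

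## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polytope. We study preconditioners for discontinuous Galerkin methods (DGM) applied to

$$-\nabla\cdot(\rho\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$

where $f\in L^2(\Omega)$ and $\rho$ is a positive constant on each subdomain.

In practice, subdomains come from a graph partitioner such as METIS [12], which seeks a partition of the dual graph with few cut edges and bounded load. This has motivated a theory for irregular subdomains. It covers John domains [8], uniform domains [13] and virtual coarse spaces [3]. Calvo and Herrera [4] extend it to discontinuous virtual element methods (VEM) in the plane, and obtain the bound $C(1+\log(H/h))(1+H/\delta)$ for quasi-monotone coefficients.

These analyses use Poincaré, Sobolev or extension inequalities whose constants depend on the shapes of the subdomains. The partitioning problem imposes no condition on those shapes. Spectral coarse spaces [9, 10, 19, 22] control the condition number for any partition, but geometry then determines how many eigenvectors are needed. For instance, the estimate in [22] for METIS subdomains is expressed through the first discarded local eigenvalue. To our knowledge, the required regularity has not been derived from the problem that the partitioner tries to solve.

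We obtain the following results for quasi-uniform meshes and a fixed load tolerance $\varepsilon>0$.

(i) For every minimum edge-cut partition and every subdomainwise constant coefficient, a local spectral coarse space of dimension at most $CN(1+\log(H/h))^2$ gives the bound $C(1+H/\delta)$. The dimension is at most $CN$ on average over the load cap (Theorem 4.1).

(ii) Every balanced partition can be made *stable* by polynomially many minimum cut computations. The edge cut does not increase, and the tolerance grows by at most $\varepsilon$ (Theorem 3.3). Stable partitions need only $CN$ coarse functions.

(iii) The subdomains of a balanced stable partition satisfy uniform density, isoperimetric and trace estimates. For the nonoverlapping method, a fixed number of graph Laplacian eigenvectors per subdomain gives the bound $CH/h$ for all jumps (Theorem 4.2).

(iv) An edge cut within any fixed factor $1+\xi$ of the minimum can still force the nonoverlapping method to use a coarse space whose dimension is of order $N(H/h)^{d-1}$ (Proposition 6.1).

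The closest geometric results concern continuous perimeter problems. David and Semmes [6] relate quasiminimal interfaces between two phases to John domains. For several phases, the usual density estimates depend on the number of phases; see [1, Theorem 3.6] and [14]. Local finiteness of minimal partitions is obtained by blow-up and dimension reduction [5, 15].

Here the constants must be independent of $N$, and an unstructured graph offers neither a monotonicity formula nor smooth deformations that restore volumes. Our main new ingredients address these two difficulties. Lemma 5.2 is an iteration that controls arbitrarily many subdomains in a ball when $d\le3$. Lemma 5.4 counts the balls in which the load constraint prevents an improvement.

The other ingredients are known. The coarse space follows [10, 19]. The refinement uses the expansion moves of [2], and flow-based refinement is already used in partitioners [18]. We also use Gustin's boxing argument [11], the passage from sets to functions in [16], and Nash's argument [17]. The average over caps is in the spirit of Struwe's monotonicity argument [20].

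Section 2 describes the discretization and Section 3 the partitions. Section 4 defines the preconditioner and states the main results, which are proved in Section 5. Section 6 contains the example, and Section 7 some final remarks.

## 2. Discontinuous Galerkin methods

### 2.1. Notation and assumptions

Let $\mathcal T_h$ be a mesh of $\Omega$ with $n$ polytopal elements. We denote elements by $x,y,z$, since they are the vertices of the dual graph. Two elements are neighbors if their common boundary has positive $(d-1)$-dimensional measure. We call that common boundary a *face* $e=xy$. For a fixed $\gamma>0$ we assume:

**A1.** Each element $x$ has diameter at most $h$ and is star-shaped with respect to a ball of radius $\gamma h$, with center $p_x$.

**A2.** Each face has measure at least $\gamma h^{d-1}$.

For $S\subset\mathcal T_h$, let $|S|$ be its cardinality and $\partial S$ the set of faces joining $S$ to $\mathcal T_h\setminus S$. A face is *inside* $S$ if both its elements belong to $S$. Set

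$$\alpha=1-\frac1d,\qquad \operatorname{dist}(x,y)=\frac{|p_x-p_y|}{2h},\qquad B(x,r)=\{y:\operatorname{dist}(x,y)\le r\}.$$

Neighbors are at distance at most one. Elements have volume comparable to $h^d$ and boundary measure at most $Ch^{d-1}$. Hence, for $B=B(x,r)$ with $r\ge1$,

$$|B|\le Cr^d,\qquad\text{and}\qquad |B|\ge cr^d\ \text{ if } r\le n^{1/d}, \tag{2.1}$$

$$|S|^\alpha\le C|\partial S|\quad\text{if }|S|\le n/2, \tag{2.2}$$

$$\min\{|B\cap S|,|B\setminus S|\}\le Cr\,\#\{e\in\partial S\text{ inside }B(x,Cr)\}. \tag{2.3}$$

The last two estimates are the global and local relative isoperimetric inequalities of the Lipschitz domain $\Omega$, applied to the union of the elements of $S$. By (2.1), the number of neighbors of an element is bounded by a constant $\Delta$.

For a fixed center $x$, let $\sigma_q(S)$ count the faces joining $S\cap B(x,q)$ to the complement of $B(x,q)$. A face is counted for at most one integer $q$, so

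$$\sum_{q\in\mathbb Z,\ 0\le q\le r}\sigma_q(S)\le\Delta|S\cap B(x,r)|. \tag{2.4}$$

Constants $c,C>0$ may depend on $\Omega$, $\gamma$, the constants in A3 below, and the parameters $\varepsilon,\Lambda$ of Section 3. They do not depend on $h$, $N$, $\delta$, $\rho$ or the partition.

### 2.2. The discretization

Let $V_h$ be a product of finite-dimensional spaces $V^x\subset H^1(x)$ containing the constants. For $e=xy$, let $\rho_e$ be the harmonic mean of $\rho_x$ and $\rho_y$, so that $\rho_e\le2\min\{\rho_x,\rho_y\}$. With $[v]$ denoting the jump, define

$$\|v\|_{1,h}^2=\sum_x\rho_x|v|_{H^1(x)}^2+\sum_e\frac{\rho_e}{h}\|[v]\|_{L^2(e)}^2+\sum_x\frac{\rho_x}{h}\|v\|^2_{L^2(\partial x\cap\partial\Omega)}.$$

We need only one property of the discrete form for (1.1).

**A3.** The form $B_h$ is symmetric, and $c\|v\|_{1,h}^2\le B_h(v,v)\le C\|v\|_{1,h}^2$ on $V_h$, uniformly in $\rho$.

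For a sufficiently large penalty, this holds for the discontinuous VEM of [4, Section 3.3] and for weighted interior penalty methods of fixed degree [7, Chapter 4], on the meshes considered there. Neither result requires quasi-monotonicity.

For a piecewise constant function $u$, write

$$a(u):=h^{2-d}\|u\|_{1,h}^2=\sum_{e=xy}c_e\rho_e(u_x-u_y)^2+\sum_x\beta_x\rho_xu_x^2,$$

where $c_e=h^{1-d}\operatorname{meas}(e)\in[\gamma,C]$ and $\beta_x=h^{1-d}\operatorname{meas}(\partial x\cap\partial\Omega)$. Let $\bar v$ be the elementwise mean of $v\in V_h$. The trace and Poincaré inequalities on each element give

$$\|(v-\bar v)1_S\|_{1,h}^2\le C\sum_{x\in S}\rho_x|v|^2_{H^1(x)}\qquad\text{for all }S\subset\mathcal T_h. \tag{2.5}$$

## 3. Graph partitions

### 3.1. Optimal and stable partitions

A partition consists of disjoint sets $\Omega_1,\dots,\Omega_N$ covering $\mathcal T_h$, with $N\le n$. They may be disconnected or empty. Put

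$$L=(n/N)^{1/d},\qquad H=hL.$$

Thus $L^d$ is the mean load. We do not assume that subdomains have diameter of order $H$.

A face is *cut* if its elements belong to different subdomains. We use the following notation:

- $|\Gamma|$ is the number of cut faces, that is, the edge cut, and $\Gamma(X)$ is the number inside $X$.
- $F(S,T)$ is the number of faces joining disjoint sets $S$ and $T$.
- $b(S;X)$ is the number of *uncut* faces joining $S\cap X$ to $X\setminus S$, and $b(S)=b(S;\mathcal T_h)$.
- $g(S,j)$ is the decrease in $|\Gamma|$ when all elements of $S$ are assigned to $\Omega_j$.

Only faces counted by $b(S)$ can become cut in this move. Therefore

$$g(S,j)\ge\Gamma(S)-b(S),\qquad\text{and}\qquad g(S,j)\ge F(S,\Omega_j)-b(S)\ \text{ if }S\cap\Omega_j=\emptyset. \tag{3.1}$$

Fix $0<\varepsilon\le1/2$. A *cap* is an integer $K\ge(1+\varepsilon)L^d$. A partition is **optimal** for $K$ if it minimizes $|\Gamma|$ subject to $|\Omega_i|\le K$ for all $i$. We denote the minimum by $\operatorname{opt}(K)$. A partition is **$\Lambda$-stable** if

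$$g(S,j)\le\Lambda|S|/L\qquad\text{for all }S\text{ and }j.$$

### 3.2. Rebalancing and refinement

**Lemma 3.1.** *There is a constant $C_1$ with the following property. Given $X\subset\mathcal T_h$ and an integer $1\le\nu\le|X|$, one can find in polynomial time a set $Y\subset X$ with*

$$\nu\le|Y|\le C_1\nu,\qquad F(Y,X\setminus Y)\le C_1\nu^\alpha.$$

*Proof.* Divide the points $p_x/(2h)$ by a grid of cubes of side $t=\nu^{1/d}$, shifted uniformly along the main diagonal. Two neighbors are separated with probability at most $d/t$. Some shift therefore separates at most $C|X|/t$ pairs of neighbors in $X$. Only $O(n)$ shifts need to be tested.

Each cube contains at most $C\nu$ points. Collect cubes into groups, closing a group once it contains at least $\nu$ elements of $X$, and add any remainder to the last group. All groups have size between $\nu$ and $C\nu$. There are at least $c|X|/\nu$ of them, so one has at most $C\nu/t$ faces joining it to the others. ∎

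When $L$ exceeds a suitable constant, $\nu_*:=\lfloor\varepsilon L^d/C_1\rfloor$ is positive and comparable to $L^d$. For $\nu\le\nu_*$, we *shed* $\nu$ elements from an overloaded subdomain by applying Lemma 3.1 to it and moving $Y$ to a least loaded subdomain. The receiver then has at most $(1+\varepsilon)L^d\le K$ elements. The cut grows by at most $C_1\nu^\alpha$.

**Lemma 3.2.** *Let $L$ exceed a suitable constant. Any partition with overloads $o_j=(|\Omega_j|-K)_+$ can be made to respect the cap $K$ while increasing the cut by at most*

$$C\sum_j\bigl(o_j^\alpha+o_j/L\bigr).$$

*Proof.* While a subdomain has overload $o>0$, shed $\min\{o,\nu_*\}$ elements from it. Subdomain $j$ needs at most $o_j/\nu_*$ steps of size $\nu_*$, and at most one smaller step. ∎

**Theorem 3.3.** *There is a constant $\Lambda$, depending only on $\Omega,\gamma,\varepsilon$, with the following property. Every partition respecting a cap $K$ can be transformed in polynomial time into a $\Lambda$-stable partition with no larger edge cut and with $|\Omega_i|\le K+\varepsilon L^d$ for all $i$.*

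*Proof.* If $L$ is bounded, there is nothing to do, since $g(S,j)\le\Delta|S|$. Otherwise $p=\lfloor\nu_*^{1/d}/(2C_1)\rfloor$ is comparable to $L$. Consider the nonnegative integer

$$J=p|\Gamma|+\sum_j(|\Omega_j|-K)_+.$$

Perform either of the following steps for as long as possible.

1. If $g(S,j)>|S|/p$ for some $S$ and $j$, assign $S$ to $\Omega_j$.
2. If $|\Omega_j|\ge K+\nu_*$, shed $\nu_*$ elements from $\Omega_j$.

The first step changes $J$ by at most $-p\,g(S,j)+|S|<0$. The second changes it by at most $pC_1\nu_*^\alpha-\nu_*<0$. Initially $J=p|\Gamma|$, so there are at most $CLn$ steps and the final cut is no larger than the initial one.

For fixed $j$, maximizing $g(S,j)-|S|/p$ is an expansion move for the Potts energy with a unary term. It is solved by one minimum $s$–$t$ cut [2]. At termination, the partition is $(L/p)$-stable and satisfies the load bound. ∎

## 4. Two level overlapping Schwarz methods

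For $r\ge1$, let $Y_r\subset\mathcal T_h$ be a maximal set with mutual distances greater than $r$. Normalize the functions $(2r-\operatorname{dist}(\cdot,z))_+$, $z\in Y_r$, to have sum one, and call them $\zeta_z^r$. Each is supported in $B(z,2r)$ and changes by at most $C/r$ across a face. At most $C$ of them are nonzero on any element.

### 4.1. Local spaces

Let $h\le\delta\le H$. If $\delta<6h$, set $s=1$ and $\theta_i=1_{\Omega_i}$. Otherwise set $s=\delta/(6h)$. For $z\in Y_s$, let $i(z)$ be the index of a subdomain having the most elements in $B(z,s)$, and put

$$\theta_i=\sum_{z:\,i(z)=i}\zeta_z^s.$$

Define $\Omega_i'=\Omega_i\cup\operatorname{supp}\theta_i$. The center of every added element is within distance $\delta$ of $\Omega_i$. For any partition, each element belongs to at most $C$ sets $\Omega_i'$. Let $V_i$ consist of the functions of $V_h$ that vanish outside $\Omega_i'$. For $\delta<6h$ the method is nonoverlapping.

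Let $\Sigma$ be the set of elements having a face across which some $\theta_i$ changes.

### 4.2. Coarse space

For $z\in Y_L$, let $a_z$ consist of the terms of $a$ that involve only elements of $B(z,5L)$. On piecewise constants over this ball, also define

$$m_z(u)=\sum_{x\in B(z,3L)}\Bigl(\frac1{L^2}+\frac{1_\Sigma(x)}{Ls}\Bigr)\rho_xu_x^2.$$

Choose a basis that diagonalizes these two positive semidefinite forms. Given $0<\tau\le1$, let $X_z$ be spanned by the basis vectors satisfying $a_z(\phi)<\tau m_z(\phi)$. These are the generalized eigenvectors with eigenvalue below $\tau$. Set

$$V_0=\sum_{z\in Y_L}\zeta_z^LX_z\subset V_h. \tag{4.1}$$

The spanning functions are piecewise constant and have supports of diameter at most $CH$.

### 4.3. Algorithm

Let $P_i$ be the $B_h$-orthogonal projection onto $V_i$. The preconditioned operator is $P_{ad}=\sum_{i=0}^NP_i$. In both theorems below, $d\in\{2,3\}$, Assumptions A1–A3 hold, and $\rho$ is an arbitrary positive constant on each subdomain.

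**Theorem 4.1.** *There are constants $\tau,C>0$, independent of $N,H,h,\delta$ and $\rho$, such that the coarse space (4.1) gives*

$$\kappa(P_{ad})\le C\Bigl(1+\frac H\delta\Bigr)$$

*and has the following dimension bounds.*

*(a) If the partition is optimal for some cap, then $\dim V_0\le CN(1+\log(H/h))^2$.*

*(b) For each integer $K\in[(1+\varepsilon)L^d,(1+2\varepsilon)L^d]$, choose any optimal partition and any coefficient. The average of $\dim V_0$ over these caps is at most $CN$.*

*(c) If the partition is $\Lambda$-stable, then $\dim X_z\le C$ for every $z$, and $\dim V_0\le CN$.*

The condition number bound follows from the spectral construction for any partition. The substance of the theorem is that the same fixed threshold $\tau$ selects so few eigenvectors.

**Theorem 4.2.** *Let the partition be $\Lambda$-stable, with $|\Omega_i|\le3L^d$ for all $i$.*

*(a) Every connected component $D$ of a subdomain satisfies $|D\cap B(y,r)|\ge cr^d$ for $y\in D$ and $1\le r\le L$. Each subdomain has at most $C$ components, each of Euclidean diameter at most $CH$. Each ball $B(y,L)$ meets at most $C$ components.*

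*(b) Every $S\subset\Omega_i$ satisfies*

$$|S|^\alpha+|\partial S|\le C\bigl(F(S,\Omega_i\setminus S)+|S|/L\bigr).$$

*(c) The unweighted graph Laplacian of each $\Omega_i$ has at most $m_0\le C$ eigenvalues in $[0,L^{-2}]$. If $V_0$ is instead spanned by the zero extensions of the first $\min\{m_0,|\Omega_i|\}$ eigenvectors of each subdomain, the nonoverlapping method satisfies $\kappa(P_{ad})\le CH/h$.*

The coarse space in (c) depends only on the dual graph and the partition.

## 5. Technical tools

Until the proofs of the theorems, we assume that $L$ exceeds a sufficiently large constant.

### 5.1. Balls in which the cut cannot be substantially improved

Let $0<\eta<256^{-d}$, to be fixed in Lemma 5.3. A ball $B(x,R)$ with $R\ge256$ and at most $n/2$ elements is **good** if

$$g(S,j)\le\eta R^{d-1}\qquad\text{for all }S\subset B(x,R)\text{ and all }j.$$

The load constraint plays no role in this definition. Fix a good ball, and set

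$$B_m=B\bigl(x,R(1-m/60)\bigr),\qquad \Phi_m(t)=\sum_i\min\{R^{-d}|\Omega_i\cap B_m|,\,t\}.$$

At most $\Phi_m(t)/t$ subdomains have at least $tR^d$ elements in $B_m$. The others together have at most $\Phi_m(t)R^d$ elements there. The constants in the next two lemmas are independent of $\eta$.

**Lemma 5.1.** *For $0\le m\le30$, $0<t\le1$ and $T\subset\mathcal T_h$,*

$$\sum_i|T\cap\Omega_i\cap B_{m+1}|^\alpha\le C\Bigl(1+\frac{\Phi_m(t)}t\Bigr)\Bigl(b(T;B_m)+\frac{|T\cap B_m|}R+\eta R^{d-1}\Bigr)+C\Phi_m(t)R^{d-1}.$$

*Proof.* Call $j$ large if $|\Omega_j\cap B_m|\ge tR^d$, and let $Z$ be the union of all other subdomains. At least $R/120$ integers $q$ satisfy

$$R\bigl(1-(m+1)/60\bigr)\le q\le R(1-m/60)-1.$$

By (2.4) and Markov's inequality, one of them satisfies both

$$\sigma_q(T)\le C|T\cap B_m|/R,\qquad \sigma_q(Z)\le C\Phi_m(t)R^{d-1}.$$

Put $T'=T\cap B(x,q)$ and $Z'=Z\cap B(x,q)$. Then $b(T')\le b(T;B_m)+\sigma_q(T)$. Since $Z$ is a union of whole subdomains, $b(Z')\le\sigma_q(Z)$.

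We test goodness with two kinds of moves and use (3.1). Assigning $T'\setminus\Omega_j$ to $\Omega_j$ gives

$$F(T'\setminus\Omega_j,\Omega_j)\le b(T')+\eta R^{d-1}.$$

Assigning all of $T'\cup Z'$ to a single subdomain gives

$$\Gamma(T'\cup Z')\le b(T')+b(Z')+\eta R^{d-1}.$$

A face leaving $T'\cap\Omega_i$ is uncut, or leads to another subdomain that is large, or is a cut face leading to $Z'$, or leaves $B(x,q)$. Consequently,

$$\sum_i|\partial(T'\cap\Omega_i)|\le b(T')+\sum_{j\text{ large}}F(T'\setminus\Omega_j,\Omega_j)+2\Gamma(T'\cup Z')+\sigma_q(T).$$

There are at most $\Phi_m(t)/t$ large indices. Insert the preceding bounds and apply (2.2) to each $T'\cap\Omega_i$. ∎

**Lemma 5.2.** *If $d\le3$, then $\Phi_{30}(t)\le Ct^{3/4}$ for $\eta\le t\le1$.*

*Proof.* We show by induction that $\Phi_m(t)\le C_mt^{m/40}$ on $[\eta,1]$. For $m=0$ this follows from (2.1). Suppose it holds for some $m<30$, and put $p=m/40<3/4$. Given $t\in[\eta,1]$, set

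$$t_1=t^{9/10},\qquad t_2=t_1^p.$$

Both numbers belong to $[\eta,1]$.

At most $Ct_1^{p-1}$ subdomains have at least $t_1R^d$ elements in $B_m$. Their contribution to $\Phi_{m+1}(t)$ is at most

$$Ct\,t_1^{p-1}=Ct^{p+(1-p)/10}\le Ct^{p+1/40}.$$

Let $T$ be the union of the remaining subdomains. Then $b(T)=0$ and $|T\cap B_m|\le Ct_2R^d$. Apply Lemma 5.1 with threshold $t_2$. Since $\eta\le t_2$, it gives

$$\sum_{\Omega_i\subset T}\bigl(R^{-d}|\Omega_i\cap B_{m+1}|\bigr)^\alpha\le Ct_2^{p-1}t_2+Ct_2^p\le Ct^{9p^2/10}.$$

Because $\min\{v,t\}\le t^{1/d}v^\alpha$, these subdomains contribute at most $Ct^{1/d+9p^2/10}$ to $\Phi_{m+1}(t)$. Finally,

$$\frac1d+\frac9{10}p^2-p\ge\frac13-\frac5{18}=\frac1{18}>\frac1{40}.$$

This completes the induction. ∎

**Lemma 5.3.** *One can fix $\eta$, depending only on $\Omega$ and $\gamma$, so that the following holds. If $B(x,R)$ is good and $S\subset\Omega_i$ satisfies*

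$$|S\cap B(x,R/4)|\ge\eta(R/4)^d,\qquad |S\cap B(x,R)|\le\eta R^d,$$

*then $b(S;B(x,R))\ge cR^{d-1}$.*

*Proof.* Apply Lemma 5.1 with $m=30$, $T=S$ and $t=\eta$. Since $B(x,R/4)\subset B_{31}$, Lemma 5.2 yields

$$c\eta^\alpha R^{d-1}\le C\eta^{-1/4}b(S;B(x,R))+C\eta^{3/4}R^{d-1},$$

with constants independent of $\eta$. As $\alpha\le2/3<3/4$, the last term is absorbed for small $\eta$. ∎

### 5.2. Counting the remaining balls

Fix this $\eta$. Let $\ell_*=c_0L\ge256$, where $c_0\le1/2$ is small enough that balls of radius $\ell_*$ have at most $n/2$ elements. It will be restricted further in Lemma 5.4.

A *defect* is a pair $(y,R)$ such that $R\in[256,\ell_*]$ is a power of four and $B(y,R)$ is not good. Define

$$\ell(x)=\min\Bigl\{\ell_*,\ \frac12\min_{(y,R)\text{ defect}}\max\{R,\operatorname{dist}(x,y)\}\Bigr\},\qquad \mathcal N=\sum_x\ell(x)^{-d}.$$

The function $\ell$ is $\frac12$-Lipschitz and is at least $128$. If $R\in[256,\ell(y)]$ is a power of four, then $B(y,R)$ is good.

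**Lemma 5.4.** *For sufficiently small $c_0$, an optimal partition satisfies $\mathcal N\le CN(1+\log L)^2$. In the setting of Theorem 4.1(b), the average of $\mathcal N$ is at most $CN$. A $\Lambda$-stable partition has $\ell\equiv\ell_*$, and hence $\mathcal N\le CN$.*

*Proof.* For a stable partition and $S\subset B(y,R)$ with $1\le R\le\ell_*$, we have $g(S,j)\le C\Lambda c_0R^{d-1}$. Thus there are no defects if $c_0$ is small.

Now let the partition be optimal for $K$. For each $R$, choose a maximal family of centers of defects of radius $R$ with mutual distances greater than $3R$. Let $M_R$ be its size.

If $\ell(x)<\ell_*$, some $R$ and some chosen center $y$ satisfy $\max\{R,\operatorname{dist}(x,y)\}\le8\ell(x)$. Summing over dyadic annuli about the chosen centers gives

$$\mathcal N\le CN+C\sum_RM_R\bigl(1+\log(L/R)\bigr). \tag{5.1}$$

Fix $R$ with $M_R>0$. In each chosen ball, select a move with gain greater than $\eta R^{d-1}$. No face touches two of the balls, so the gains add. Let $N_R\le N$ be the number of distinct subdomains receiving elements.

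Perform all the moves. At most $N_R$ subdomains are overloaded, and their total overload is at most $CM_RR^d$. By optimality, Lemma 3.2 and Hölder's inequality,

$$\eta M_RR^{d-1}\le CN_R^{1/d}M_R^\alpha R^{d-1}+CM_RR^d/L.$$

For small $c_0$, the last term is absorbed. Therefore

$$M_R\le CN_R\le CN. \tag{5.2}$$

Together with (5.1), this proves the first assertion.

For the average, perform instead just one of the moves for each receiving subdomain. The result respects the cap $K+\nu_R$, where $\nu_R=\lceil CR^d\rceil$. By (5.2),

$$M_RR^{d-1}\le CN_RR^{d-1}\le C\bigl(\operatorname{opt}(K)-\operatorname{opt}(K+\nu_R)\bigr). \tag{5.3}$$

Lemma 3.2, applied to the partition with $\Omega_1=\mathcal T_h$, shows that $\operatorname{opt}(K)\le CNL^{d-1}$ for every cap. Since $\operatorname{opt}$ is nonnegative and nonincreasing, the differences in (5.3) sum to at most $C\nu_RNL^{d-1}$ over the caps in question.

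There are at least $\varepsilon L^d/2$ such caps. Hence the average of $M_R$ is at most $CNR/L$. The conclusion follows from (5.1), because $\sum_R(R/L)(1+\log(L/R))\le C$. ∎

### 5.3. Isoperimetric, Poincaré and trace inequalities

Let $\mathcal H(S)$ be the infimum of $\sum_ar_a^{d-1}$ over all covers of $S$ by balls with radii $r_a\in[1,L]$. Call a nonnegative weight $\mu$ on $\mathcal T_h$ *thin* if $\mu(B(y,r))\le Cr^{d-1}$ for all $y$ and all $1\le r\le L$. For such a weight,

$$|S|^\alpha+\mu(S)\le C\mathcal H(S). \tag{5.4}$$

**Lemma 5.5.** *Every $S\subset\mathcal T_h$ satisfies*

$$\mathcal H(S)\le C\Bigl(b(S)+\sum_{y\in S}\ell(y)^{-1}\Bigr).$$

*Proof.* The right side is additive over the sets $S\cap\Omega_i$, so we may assume $S\subset\Omega_i$. For each $y\in S$, we find a ball $B=B(y,R)$ with $1\le R\le\ell(y)$ and

$$R^{d-1}\le C\Bigl(b(S;B)+\sum_{x\in S\cap B}\ell(x)^{-1}\Bigr). \tag{5.5}$$

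Suppose that $|S\cap B(y,R)|\le\eta R^d$ for some power of four $R\in[1,\ell(y)]$, and take the smallest one. Since $y\in S$, we have $R\ge\eta^{-1/d}>256$. The ball is good, and Lemma 5.3 gives (5.5).

Otherwise, take the largest power of four $R\le\ell(y)$. Then $|S\cap B|>\eta R^d$ and $\ell\le6R$ on $B$, which again gives (5.5).

Select disjoint balls greedily in order of decreasing radius. Their doubles cover $S$. Summing (5.5) over the selected balls proves the lemma. ∎

**Lemma 5.6.** *There is a constant $0<c_1\le1/20$ with the following property. Let $y\in W\subset\mathcal T_h$, let $W_q=W\cap B(y,q)$, and let $q_1\le c_1\ell(y)$ be a nonnegative integer. If*

$$b(W_q)\le2\Delta\bigl(|W_{q+1}|-|W_q|\bigr)\qquad\text{for all integers }0\le q<q_1,$$

*then $|W_{q_1}|\ge c(1+q_1)^d$.*

*Proof.* By (5.4) and Lemma 5.5,

$$|W_q|^\alpha\le Cb(W_q)+C|W_q|/\ell(y).$$

For $q<q_1$, we have $|W_q|^{1/d}\le C(q+1)\le Cc_1\ell(y)$. The last term is therefore absorbed if $c_1$ is small, and

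$$|W_{q+1}|\ge|W_q|+c|W_q|^\alpha.$$

Since $|W_q|\ge1$, this implies $|W_{q+1}|^{1/d}\ge|W_q|^{1/d}+c'$. Sum over $q$. ∎

Intersecting a subdomain with a ball can create many small pieces near the boundary of the ball. The next lemma removes them.

**Lemma 5.7.** *For every $x$, with $r=\ell(x)$, there is a set $U$ such that $B(x,r/4)\subset U\subset B(x,r)$ and*

$$\mathcal H(S)\le C\bigl(b(S;U)+|S|/r\bigr)\qquad\text{for all }S\subset U. \tag{5.6}$$

*Proof.* By (2.4), there is a ball $A$ centered at $x$, with radius in $[r/2,r]$, such that $b(A)\le Cr^{d-1}$. For a constant $\lambda$ to be chosen, let $U\subset A$ minimize

$$b(U)-\lambda|U|/r.$$

Put $W=A\setminus U$. Comparison with $A$ gives $|W|\le Cr^d/\lambda$.

Suppose that $y\in W\cap B(x,r/4)$. Set $q_1=\lfloor c_1\ell(y)\rfloor$, so that $B(y,q_1)\subset A$. For $q<q_1$, every face leaving $W_q=W\cap B(y,q)$ leads to $U$ or to $W_{q+1}\setminus W_q$. Comparison of $U$ with $U\cup W_q$ shows that there are no more uncut faces of the first kind than of the second.

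Lemma 5.6 thus applies and gives $|W|\ge cr^d$, with $c$ independent of $\lambda$. This is impossible for large $\lambda$. We fix such a $\lambda$ and conclude that $B(x,r/4)\subset U$.

For $S\subset U$, comparison with $U\setminus S$ bounds the number of uncut faces from $S$ to $\mathcal T_h\setminus U$ by $b(S;U)+\lambda|S|/r$. Hence

$$b(S)\le2b(S;U)+\lambda|S|/r.$$

Now apply Lemma 5.5, noting that $\ell\ge r/2$ on $U$. ∎

For piecewise constants, write

$$\mathcal E_U(v)=\sum_{xy\text{ uncut, inside }U}\rho_x(v_x-v_y)^2,\qquad \|v\|_{\rho,U}^2=\sum_{x\in U}\rho_xv_x^2.$$

**Lemma 5.8.** *Suppose that $U$ satisfies (5.6) for some $r\ge1$, and that $|U|\le Cr^d$. Then $\mathcal E_U$ has at most $C$ eigenvalues in $[0,r^{-2}]$ relative to $\|\cdot\|^2_{\rho,U}$. Moreover, for every thin weight $\mu$,*

$$\sum_{x\in U}\mu_x\rho_xv_x^2\le C\bigl(r\,\mathcal E_U(v)+r^{-1}\|v\|^2_{\rho,U}\bigr). \tag{5.7}$$

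*Proof.* The coefficient does not change across uncut faces. Replacing $v$ by $\sqrt\rho\,v$, we may therefore assume $\rho=1$. All norms in this proof use counting measure on $U$. Set $Q(v)=\mathcal E_U(v)+r^{-2}\|v\|_2^2$.

Apply (5.4) and (5.6) to the sets $\{v^2>t\}$ and integrate in $t$. Minkowski's inequality and the Cauchy–Schwarz inequality give

$$\|v\|_{2/\alpha}^2+\sum_{x\in U}\mu_xv_x^2\le C\sum_{xy\text{ uncut, inside }U}|v_x^2-v_y^2|+\frac Cr\|v\|_2^2\le C\|v\|_2\,Q(v)^{1/2}.$$

This proves (5.7). Combining it with $\|v\|_2^{1+1/d}\le\|v\|_{2/\alpha}\|v\|_1^{1/d}$ gives the Nash inequality

$$\|v\|_2^{2+4/d}\le CQ(v)\|v\|_1^{4/d}.$$

Let $G$ be the matrix of $Q$. It is a graph Laplacian plus $r^{-2}I$, so $v_t=e^{-tG}1_{\{y\}}$ satisfies $\|v_t\|_1\le1$. Thus $\varphi(t)=\|v_t\|_2^2$ obeys $\varphi'\le-c\varphi^{1+2/d}$, and $\varphi(t)\le Ct^{-d/2}$. Summing over $y\in U$ at $t=r^2$ yields

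$$\operatorname{tr}e^{-2r^2G}\le C|U|r^{-d}\le C.$$

Each eigenvalue of $\mathcal E_U$ in $[0,r^{-2}]$ contributes at least $e^{-4}$ to this trace. ∎

**Lemma 5.9.** *For an optimal or $\Lambda$-stable partition, the weight $s^{-1}1_\Sigma$ is thin. So is the weight that counts the cut faces of each element.*

*Proof.* In either case, $g(S,j)\le C(|S|^\alpha+|S|/L)$ for all $S$ and $j$. For optimal partitions this follows from Lemma 3.2. Given $r\ge1$, use (2.4) to choose $q\in[r,2r]$ with $|\partial B(y,q)|\le Cr^{d-1}$. Applying (3.1) to this ball gives

$$\Gamma(B(y,r))\le Cr^{d-1}(1+r/L). \tag{5.8}$$

This proves the second assertion. For the first, we claim that

$$\Gamma(B(x,Cs))\ge cs^{d-1}\qquad\text{for }x\in\Sigma. \tag{5.9}$$

This is immediate if $\delta<6h$. Otherwise, there are $z,z'\in Y_s\cap B(x,2s+1)$ with $i(z)\ne i(z')$. Both $B(z,s)$ and $B(z',s)$ lie in $B=B(x,4s)$. No subdomain can have a strict majority in both of them, so $|B\setminus\Omega_i|\ge cs^d$ for every $i$. It follows that

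$$\sum_i\min\{|B\cap\Omega_i|,|B\setminus\Omega_i|\}\ge cs^d.$$

Indeed, the sum equals $|B|$ unless one subdomain has a strict majority in $B$, and in that case its term suffices. Summing (2.3) over the subdomains proves (5.9).

For $1\le r\le s$, (2.1) gives $s^{-1}|\Sigma\cap B(y,r)|\le Cr^{d-1}$. For $s<r\le L$, sum (5.9) over $x\in\Sigma\cap B(y,r)$. Each face is counted at most $Cs^d$ times, so (5.8) gives

$$s^{d-1}|\Sigma\cap B(y,r)|\le Cs^d\,\Gamma(B(y,r+Cs))\le Cs^dr^{d-1}.\qquad∎$$

### 5.4. The coarse space and the stable decomposition

**Lemma 5.10.** *There is a constant $\tau\in(0,1]$ such that $\dim V_0\le C\mathcal N$ for every optimal or $\Lambda$-stable partition. In the stable case, $\dim X_z\le C$ for all $z$.*

*Proof.* Choose a maximal family of elements $x_j$, with $r_j=\ell(x_j)$, such that

$$\operatorname{dist}(x_i,x_j)>(r_i+r_j)/20\qquad\text{for }i\ne j.$$

By maximality and the Lipschitz property of $\ell$, the balls $B(x_j,r_j/4)$ cover $\mathcal T_h$. On $B(x_j,r_j)$ we have $r_j/2\le\ell\le3r_j/2$. Euclidean packing therefore shows that these larger balls have bounded overlap. By (2.1), their number is at most $C\mathcal N$. Let $U_j$ be the sets given by Lemma 5.7.

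For $z\in Y_L$, let $J_z$ consist of the indices for which $B(x_j,r_j/4)$ meets $B(z,3L)$. The sets $U_j$, $j\in J_z$, cover $B(z,3L)$ and lie in $B(z,5L)$. By Lemma 5.8, there is a subspace of codimension at most $C|J_z|$ on which

$$\|v\|_{\rho,U_j}^2\le r_j^2\,\mathcal E_{U_j}(v)\qquad\text{for all }j\in J_z.$$

On this subspace, (5.7), Lemma 5.9 and $r_j\le L$ imply

$$m_z(v)\le C\sum_{j\in J_z}\Bigl(\frac{r_j^2}{L^2}+\frac{r_j}L\Bigr)\mathcal E_{U_j}(v)\le C_2\,a_z(v).$$

Take $\tau=\min\{1,1/C_2\}$. Every nonzero $v\in X_z$ satisfies $a_z(v)<\tau m_z(v)$, so $X_z$ meets this subspace only at zero. Hence $\dim X_z\le C|J_z|$.

Each index belongs to at most $C$ sets $J_z$, which proves the first assertion. In the stable case all $r_j$ equal $c_0L$, so $|J_z|\le C$. ∎

**Lemma 5.11 (Stable decomposition).** *For any partition, any $L\ge1$ and any $\tau\in(0,1]$, every $v\in V_h$ can be written as $v=\sum_{i=0}^Nv_i$, with $v_i\in V_i$ and*

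$$\sum_{i=0}^N\|v_i\|_{1,h}^2\le\frac C\tau\Bigl(1+\frac H\delta\Bigr)\|v\|_{1,h}^2.$$

*Proof.* Put $u=\bar v$. By (2.5), $h^{d-2}a(u)\le C\|v\|_{1,h}^2$. On $B(z,5L)$, expand $u$ in the diagonalizing basis and write $u=u_z+w_z$, where $u_z$ is its component in $X_z$. Then

$$a_z(w_z)\le a_z(u),\qquad m_z(w_z)\le\tau^{-1}a_z(u).$$

Set $v_0=\sum_z\zeta_z^Lu_z$ and $w=u-v_0=\sum_z\zeta_z^Lw_z$. We use the identity

$$\zeta_xw_x-\zeta_yw_y=\zeta_x(w_x-w_y)+(\zeta_x-\zeta_y)w_y$$

and the bound $\rho_e\le2\rho_y$. The bounded overlap of the balls $B(z,5L)$ gives

$$a(w)\le C\sum_z\bigl(a_z(w_z)+m_z(w_z)\bigr)\le C\tau^{-1}a(u).$$

The same bound follows for $a(v_0)$. By convexity,

$$\sum_{x\in\Sigma}\rho_xw_x^2\le Ls\sum_zm_z(w_z)\le CLs\,\tau^{-1}a(u).$$

The product identity, now applied with $\theta_i$, yields

$$\sum_ia(\theta_iw)\le2a(w)+Cs^{-2}\sum_{x\in\Sigma}\rho_xw_x^2\le C\tau^{-1}(1+L/s)\,a(u).$$

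Take $v_i=\theta_iw+(v-\bar v)1_{\Omega_i}$ for $i\ge1$. The result follows from (2.5) and $L/s\le6H/\delta$. ∎

*Proof of Theorem 4.1.* We use the additive Schwarz identity [21, Chapter 2]

$$B_h(P_{ad}^{-1}v,v)=\min\Bigl\{\sum_iB_h(v_i,v_i):v=\sum_iv_i,\ v_i\in V_i\Bigr\}. \tag{5.10}$$

Lemma 5.11 and A3 give $\lambda_{\min}(P_{ad})\ge c/(1+H/\delta)$. The bounded overlap of the sets $\Omega_i'$ gives $\|\sum_iv_i\|_{1,h}^2\le C\sum_i\|v_i\|_{1,h}^2$, and hence $\lambda_{\max}(P_{ad})\le C$.

For large $L$, the dimension bounds follow from Lemmas 5.4 and 5.10. For bounded $L$, they follow from $\dim V_0\le n=NL^d$ and $\dim X_z\le CL^d$. ∎

*Proof of Theorem 4.2.* If $L$ is bounded, the subdomains have bounded size. Parts (a) and (b) are then immediate. In (c) we may take all eigenvectors and use (2.5). We therefore assume that $L$ is large, so that $\ell\equiv c_0L$ by Lemma 5.4.

For (a), every uncut face leaving $D\cap B(y,q)$ ends in $D\cap B(y,q+1)$. Lemma 5.6, with $W=D$ and $q_1=\lfloor\min\{r,c_1c_0L\}\rfloor$, gives the density bound. The bounds on the number of components follow by counting elements. A component cannot contain more than $C$ centers of disjoint balls of radius $L$. Since it is connected, this also bounds its diameter.

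Part (b) follows from (5.4) and Lemma 5.5, using the cut-face weight of Lemma 5.9.

For (c), Lemma 5.5 shows that $U=\Omega_i$ satisfies (5.6) with $r=L$. Lemma 5.8 gives the eigenvalue count. Given $v\in V_h$, put $u=\bar v$. Let $v_0$ be the subdomainwise orthogonal projection of $u$ onto the selected eigenvectors, and let $w=u-v_0$. Then

$$\mathcal E_{\Omega_i}(w)+L^{-2}\|w\|_{\rho,\Omega_i}^2\le2\mathcal E_{\Omega_i}(u).$$

Let $\mu_x$ be $\beta_x$ plus the number of cut faces of $x$. This weight is thin, by Lemma 5.9 and because $\partial\Omega$ is Lipschitz. Thus (5.7) gives

$$\sum_ia(w1_{\Omega_i})\le C\sum_i\mathcal E_{\Omega_i}(w)+C\sum_x\mu_x\rho_xw_x^2\le CL\,a(u).$$

It follows that $a(v_0)\le CL\,a(u)$ as well. Take $v_i=(w+v-\bar v)1_{\Omega_i}$ and conclude by (2.5) and (5.10), as above. ∎

**Remark 5.12.** Enlarging the local spaces preserves Lemma 5.11. For the partitions in Theorem 4.2, part (a) shows that the full $\delta$-neighborhoods of the subdomains have bounded overlap. They may therefore replace the sets $\Omega_i'$ in Theorem 4.1.

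## 6. A nearly optimal partition that needs a large coarse space

Optimality and stability cannot be replaced by a bound on the total edge cut.

**Proposition 6.1.** *Let $N\ge4$, let $L$ exceed a suitable constant, and let $K\le2L^d$ be a cap. For every $\xi\in(0,1]$, there is a partition respecting $K$, with $|\Gamma|\le(1+\xi)\operatorname{opt}(K)$, that has the following property. For each $M\ge1$, there is a subdomainwise constant coefficient with values in $\{1,M\}$ for which the nonoverlapping method satisfies*

$$\kappa(P_{ad})\ge cM$$

*for every coarse space of dimension less than $\lfloor c\xi NL^{d-1}\rfloor$.*

*Proof.* Start with an optimal partition. By (2.2),

$$2\operatorname{opt}(K)\ge c\sum_i|\Omega_i|^\alpha\ge cnK^{-1/d}\ge cNL^{d-1}.$$

Choose $m=\lfloor c'\xi NL^{d-1}\rfloor$ disjoint balls $B(x,2)$ whose elements do not touch $\partial\Omega$. Distribute them evenly among $\lfloor N/3\rfloor$ disjoint triples of subdomain indices. In each ball, assign $x$ and one neighbor $y$ to the first two indices of its triple. Assign all other elements of the ball to the third.

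This prescribes at most $CL^{d-1}\le K$ elements of any subdomain. We can therefore restore the cap by moving at most $Cm$ elements outside the balls, one at a time, to least loaded subdomains. The total increase in the cut is at most $Cm$, which is at most $\xi\operatorname{opt}(K)$ for small $c'$.

Set $\rho=M$ on the first two subdomains of every triple, and $\rho=1$ elsewhere. Let $u$ take a value $u_P$ on each pair $P=\{x,y\}$ and vanish elsewhere. The faces leaving a pair have $\rho_e\le2$, while the face inside it has $\rho_e=M$. Hence

$$a(u)\le C\sum_Pu_P^2,\qquad \sum_ia(u1_{\Omega_i})\ge cM\sum_Pu_P^2.$$

By (5.10) without a coarse space, $\sum_{i\ge1}P_i$ has at least $m$ eigenvalues bounded by $C/M$. If $\dim V_0<m$, the span of the corresponding eigenvectors contains a nonzero function that is $B_h$-orthogonal to $V_0$. Thus $\lambda_{\min}(P_{ad})\le C/M$, whereas $\lambda_{\max}(P_{ad})\ge1$. ∎

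## 7. Conclusions and final remarks

On quasi-uniform meshes in two and three dimensions, minimizing the edge cut with a fixed load tolerance provides enough regularity for a two-level method with a small coarse space and condition number $O(1+H/\delta)$. This holds for arbitrary jumps between subdomains. A heuristic partitioner need not return an optimal or stable partition, but Theorem 3.3 applies to any output that respects the cap. Proposition 6.1 shows that the size of the cut alone is not a sufficient certificate.

Our coarse spaces are spectral. We do not prove that the subdomains are John domains, nor do we obtain a bound for the vertex-based space of [4]. The constants have not been optimized, and the refinement procedure has not been tested numerically.

We do not know whether the logarithmic factor in Theorem 4.1(a) is necessary for exceptional caps. The restriction $d\le3$ comes from Lemma 5.2. That argument is a damped version of the exponent iteration $p\mapsto p^2+1/d$, which has a real fixed point exactly when $d\ge4$. Higher dimensions, and strongly graded meshes on which (2.1) fails, would require further ideas.
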